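# A short proof of the double averaging principle for slow-fast systems with noise and periodic forcing

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the double averaging principle on which Galtier and Wainrib base their analysis of learning in noisy neuronal networks. The system is observed once per period of the input. The Hahn-Banach theorem then provides a bounded continuous approximate corrector, and a telescoping sum gives the convergence. The proof uses no mixing rate, no auxiliary process with a piecewise frozen slow variable, and no derivative of a corrector. It covers locally Lipschitz coefficients and multiplicative noise, and it includes the construction of the periodic measures. The original statement does not restrict the growth of the slow drift, and we show that it is false without some restriction. We prove it for drifts of up to Gaussian growth, with the optimal range of exponents.

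## 1 Introduction

A neuronal network that learns from a stimulus evolves on three time-scales: those of its activity, of the stimulus, and of its synapses. When the last is much slower than the other two, one expects the synapses to respond only to an average of the activity, taken over both the noise and the phase of the stimulus. Galtier and Wainrib [1] describe this situation by the stochastic differential equations (SDEs)

$$
\begin{cases}
dv^\epsilon=\frac1{\epsilon_1}F\big(v^\epsilon,w^\epsilon,\frac t{\epsilon_2}\big)\,dt+\frac1{\sqrt{\epsilon_1}}\Sigma(v^\epsilon,w^\epsilon)\,dB(t),\\[2pt]
dw^\epsilon=G(v^\epsilon,w^\epsilon)\,dt,
\end{cases}\tag{1}
$$

where $v^\epsilon\in\mathbb R^p$, $w^\epsilon\in\mathbb R^q$, and $F$ is $\tau$-periodic in time. Their main result [1, Theorem 2.2] says that $w^\epsilon$ follows an averaged ordinary differential equation when $\epsilon_1,\epsilon_2\to0$ and $\epsilon_1/\epsilon_2\to\mu\in(0,\infty)$. For the proof they refer to Wainrib [2], whose argument rests on an exponential convergence theorem for time-periodic parabolic equations [3].

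Results of this kind are usually proved in one of three ways.

First, Khasminskii's method [4] freezes the slow variable on blocks of intermediate length. It compares the fast variable with the resulting auxiliary process and applies an ergodic estimate on each block. See [5] for locally Lipschitz coefficients and [6] for a time-inhomogeneous version based on reflection coupling.

Second, one can solve a Poisson equation and apply Itô's formula to its solution, the corrector [7, 8]. This gives rates of convergence, including under periodic forcing [9], but it requires estimates on the derivatives of the corrector.

Third, the occupation measure method [10, 11] needs only uniqueness of the frozen invariant measure. In Kurtz's form, it extracts a limit of random measures, identifies this limit through the generator, and uses Echeverría's theorem to recognize it as invariant.

Our argument has the same weak ergodic input as the third method, and it ends with a direct computation, as the second does. Over one period of the input, system (1) is a small perturbation of a frozen Markov kernel. A corrector for a kernel need only be continuous, and it need only solve the Poisson equation approximately. By duality, such correctors exist as soon as the frozen invariant measures are unique.

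The ingredients have well-known sources. The closest precedent is Kurtz's use of the closure of the range of the fast generator in limit theorems for semigroups [12]. The decomposition into a martingale and a telescoping sum is standard in stochastic approximation [13], and the Hahn-Banach step is that of the mean ergodic theorem [14]. Ergodicity on Poincaré sections was applied to periodic averaging by Uda [15]. Our uniqueness proof is a qualitative form of the coupling by change of measure of [16, 17]. The contribution here is to combine these ideas into a complete proof that uses only textbook stochastic calculus and functional analysis.

Section 2 states the theorem and explains the one correction that the statement in [1] requires. Section 3 deduces it from four short statements, which are proved in Appendix A. Section 4 discusses the role of the assumptions.

## 2 Double averaging principle: statement

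### 2.1 Assumptions and main result

We write $z=(v,w)$ and fix the initial condition $z_0=(v_0,w_0)$ of (1). The Brownian motion $B$ is $p$-dimensional, $\Sigma$ is a $p\times p$ matrix, and $F$ is measurable. The first two assumptions are those of [1].

**Assumption 2.1** Regularity and confinement:

(i) $F$, $G$ and $\Sigma$ are locally Lipschitz in $z$, uniformly in $t$.

(ii) There are $R,\kappa>0$ such that $\langle F(z,t),v\rangle+\langle G(z),w\rangle\le-\kappa|z|^2$ for all $|z|>R$ and all $t$.

**Assumption 2.2** Fast dynamics:

(i) In operator norm, $M:=\sup_z\|\Sigma(z)\|<\infty$. Moreover, $\Sigma\Sigma^{\mathsf T}\ge\eta_0\,Id$ for some $\eta_0>0$.

(ii) There is $r>0$ such that $\langle F(v,w,t)-F(\tilde v,w,t),v-\tilde v\rangle\le-r|v-\tilde v|^2$ for all $v,\tilde v,w,t$.

The last condition is the gradient condition of [1], integrated in the variable $v$.

Assumption 2.1 implies that $F$ is locally bounded, uniformly in $t$. Indeed, $F(0,t)$ is bounded, as one sees by applying (ii) at $z=(v,0)$ with $v=2R\,F(0,t)/|F(0,t)|$ and then using (i). Hence

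$$
C_0:=\sup_{z,t}\Big(\langle F(z,t),v\rangle+\langle G(z),w\rangle+\tfrac12\operatorname{tr}\Sigma\Sigma^{\mathsf T}(z)\Big)\in(0,\infty).\tag{2}
$$

The drift of $\epsilon_1|v^\epsilon|^2+|w^\epsilon|^2$ is at most $2C_0$, so (1) has a unique global strong solution.

These assumptions do not control the size of $G$ at large $v$. The next one is absent from [1, Theorem 2.2], and Section 2.2 shows that it cannot be omitted. It holds whenever $G$ grows polynomially, in particular for the quadratic learning rules of [1].

**Assumption 2.3** Growth of the slow drift: for each compact $K\subset\mathbb R^q$ there is $\gamma\in[0,r/M^2)$ such that $e^{-\gamma|v|^2}G(v,w)$ is bounded on $\mathbb R^p\times K$.

**Definition 2.1** For fixed $w$, consider the frozen equation

$$
dv=F(v,w,\mu t)\,dt+\Sigma(v,w)\,dB(t).\tag{3}
$$

A *periodic system of measures* for (3) is a $\frac\tau\mu$-periodic family of probability measures $\nu^w_\mu(t,\cdot)$ such that a solution with law $\nu_\mu^w(s,\cdot)$ at time $s$ has law $\nu_\mu^w(t,\cdot)$ at every time $t\ge s$. The *averaged vector field* is

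$$
\bar G_\mu(w):=\frac\mu\tau\int_0^{\tau/\mu}\!\!\int_{\mathbb R^p}G(v,w)\,\nu^w_\mu(t,dv)\,dt.\tag{4}
$$

**Theorem 2.1** *Let $\mu\in(0,\infty)$ and let Assumptions 2.1-2.3 hold. For each $w$, equation (3) has exactly one periodic system of measures, and $\bar G_\mu$ is well defined and continuous. For every $T>0$, the set $\mathcal S$ of solutions on $[0,T]$ of*

$$
\frac{dw}{dt}=\bar G_\mu(w),\qquad w(0)=w_0,\tag{5}
$$

*is non-empty. For every $\delta>0$, as $\epsilon_1,\epsilon_2\to0$ with $\epsilon_1/\epsilon_2\to\mu$,*

$$
\mathbb P\Big[\inf_{w\in\mathcal S}\ \sup_{t\in[0,T]}|w^\epsilon_t-w_t|^2>\delta\Big]\longrightarrow0 .
$$

*In particular, if $w$ is the unique solution of (5), then $\mathbb P\big[\sup_{t\in[0,T]}|w^\epsilon_t-w_t|^2>\delta\big]\to0$.*

*Remark 2.1* The last sentence is the conclusion of [1, Theorem 2.2], which speaks of *the* solution of (5) and so presupposes uniqueness. The formulation with $\mathcal S$ does not need this.

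### 2.2 Need for a growth condition

The range of $\gamma$ in Assumption 2.3 cannot be enlarged. Take $p=q=1$, $F=-rv$, $\Sigma=M$ and $G=-we^{rv^2/M^2}$. Assumptions 2.1-2.2 hold, but the frozen measure has density proportional to $e^{-rv^2/M^2}$, so (4) diverges for $w\ne0$.

Nor is it enough to assume that $\bar G_\mu$ exists and is smooth.

*Example 2.1* Let $\epsilon_1=\epsilon_2=\epsilon$, $v\in\mathbb R$ and $w=(x,\xi)\in\mathbb R\times\mathbb C\simeq\mathbb R^3$. Start from $(v,x,\xi)=(0,0,1)$, and take

$$
F=-v,\qquad\Sigma=\sqrt2,\qquad G=\big(v-x,\ -\xi+i\,\omega(v,x)\,\xi\big).
$$

Here $\omega$ is real, locally Lipschitz, odd in $v$, and bounded in $v$ for each fixed $x$. Since $\langle F,v\rangle+\langle G,w\rangle\le-|z|^2/2$, Assumptions 2.1-2.2 hold. The frozen measure is the standard Gaussian, so (4) converges absolutely and $\bar G_1(w)=-w$. Nevertheless, for a suitable $\omega$, the process $w^\epsilon$ does not converge in probability, uniformly on $[0,1]$, to $e^{-t}w_0$. Such a function is constructed in Appendix B.

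## 3 Averaging period by period

In this section we prove Theorem 2.1. The time $T$ is fixed throughout.

### 3.1 Rescaling and truncation

Put $R_0=(|w_0|^2+2C_0T)^{1/2}$, $K=\{|w|\le R_0+2\}$ and $E=\mathbb R^p\times K$. Let $\chi:\mathbb R^q\to[0,1]$ be Lipschitz, equal to $1$ for $|w|\le R_0+1$ and to $0$ outside $K$. For $\theta=(a,h)\in(0,\infty)\times[0,\infty)$, let $Z=(V,W)$ solve

$$
dV_s=aF(Z_s,\tau s)\,ds+\sqrt a\,\Sigma(Z_s)\,dB(s),\qquad dW_s=h\,\chi(W_s)G(Z_s)\,ds.\tag{6}
$$

We write $\mathbb E^\theta_z$ for the expectation when $Z_0=z\in E$. The process stays in $E$. Apart from the factor $\chi$, system (6) is system (1) in the time $s=t/h$, with

$$
\theta=(\tau\epsilon_2/\epsilon_1,\ \tau\epsilon_2)\longrightarrow\theta_0:=(\tau/\mu,\,0).
$$

The coefficients of (6) have period $1$ for every $\theta$, so the difference between $\epsilon_1/\epsilon_2$ and $\mu$ causes no drift of the phase.

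Take $\gamma$ from Assumption 2.3, choose $\beta\in(\gamma,r/M^2)$, and set $U(v)=e^{\beta|v|^2}$. We need two standard facts about (6).

**Lemma 3.1**

(i) *Solutions of (6) are global, and there is a constant $C$ such that $\mathbb E_z^\theta U(V_s)\le e^{-as}U(v)+C$ for all $z\in E$, all $\theta$ and all $s\ge0$.*

(ii) *If $\Phi$ is bounded and continuous on $C([0,1],E)$, then $(z,\theta)\mapsto\mathbb E^\theta_z\Phi(Z)$ is continuous.*

*Proof* See Appendix A.1. □

From now on, $C$ denotes this constant.

### 3.2 Frozen process

At $\theta=\theta_0$, the variable $W$ is constant, equal to $w$, and $V$ solves (3) in the time $s=\mu t/\tau$. Let $P_w(v,\cdot)$ be the law of $V_1$ when $V_0=v$. The following lemma is all that we need about long-time behavior.

**Lemma 3.2** *Let $w\in K$.*

(i) *A finite signed measure $m$ on $\mathbb R^p$ with $mP_w=m$ and $m(\mathbb R^p)=0$ is zero.*

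(ii) *$P_w$ has exactly one invariant probability measure $\nu^w$, and $\int U\,d\nu^w\le C$.*

*Proof* See Appendix A.2. □

A periodic system of measures is determined by its value at time $0$, which must be $P_w$-invariant. Conversely, the laws of the solution of (3) started from $\nu^w$ form such a system. Thus $\nu_\mu^w$ exists and is unique.

Let $\mathcal X$ be the Banach space of continuous functions $g:E\to\mathbb R$ such that $g/U$ vanishes at infinity, with norm $\|g\|_U=\sup_E|g|/U$. The space $C_b(E)$ of bounded continuous functions is dense in $\mathcal X$. By Assumption 2.3, the components of $G$ belong to $\mathcal X$. For $g\in\mathcal X$, define

$$
\bar g(w):=\int\mathbb E^{\theta_0}_{(v,w)}\Big[\int_0^1g(Z_s)\,ds\Big]\nu^w(dv).
$$

Lemmas 3.1(i) and 3.2(ii) give

$$
\sup_K|\bar g|\le2C\|g\|_U.\tag{7}
$$

In particular, (4) converges absolutely on $K$, and $\bar G=\bar G_\mu$.

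### 3.3 Approximate correctors

For $\varphi\in C_b(E)$, put $P\varphi(z)=\mathbb E^{\theta_0}_z\varphi(Z_1)$. This function belongs to $C_b(E)$ by Lemma 3.1(ii). The next lemma is the dual form of Lemma 3.2(i), and it takes the place of the Poisson equation.

**Lemma 3.3** *The functions $c(w)+\varphi(z)-P\varphi(z)$, with $c\in C(K)$ and $\varphi\in C_b(E)$, are dense in $\mathcal X$.*

*Proof* See Appendix A.3. □

Summed over successive periods, a term $\varphi-P\varphi$ telescopes, up to a martingale and a small error. This yields the averaging of observables.

**Property 3.4** *For every $g\in\mathcal X$, the function $\bar g$ is continuous on $K$. Moreover, as $\theta\to\theta_0$ with $h>0$,*

$$
D_\theta(g):=\mathbb E^\theta_{z_0}\sup_{t\le T}\Big|h\int_0^{t/h}\big(g(Z_s)-\bar g(W_s)\big)\,ds\Big|\longrightarrow0 .
$$

*Proof* See Appendix A.4. □

### 3.4 Convergence of the slow variable

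*Proof of Theorem 2.1* The assertions about $\nu_\mu^w$ and $\bar G_\mu$ have been established on $K$. They hold everywhere because $T$, and hence $K$, can be taken arbitrarily large.

Start the frozen process from $\nu^w$ and apply Itô's formula to $|V|^2$. The stochastic integral is a martingale, since $\Sigma$ and the second moments of $V$ are bounded. By (2),

$$
0=\mathbb E|V_1|^2-\mathbb E|V_0|^2\le\frac{2\tau}\mu\big(C_0-\langle\bar G_\mu(w),w\rangle\big).\tag{8}
$$

For $y\in C([0,T],K)$, define the defect

$$
\Delta(y)=\sup_{t\le T}\Big|y_t-w_0-\int_0^t(\chi\bar G_\mu)(y_u)\,du\Big|.
$$

Suppose that $\Delta(y^n)\to0$. Since $\chi\bar G_\mu$ is bounded, the integral terms are uniformly Lipschitz in $t$. By the Arzelà-Ascoli theorem, a subsequence of $(y^n)$ converges uniformly to some $y$, and $\Delta(y)=0$ by continuity of $\chi\bar G_\mu$. Now (8) gives $|y_t|^2\le|w_0|^2+2C_0t\le R_0^2$. Hence $\chi(y_t)=1$, and $y\in\mathcal S$.

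It follows that for each $\delta\in(0,1)$ there is $\eta>0$ with the following property: every path with $\Delta(y)<\eta$ is uniformly within $\delta$ of an element of $\mathcal S$ bounded by $R_0$.

Let $y^\theta_t=W_{t/h}$. Property 3.4, applied to the components of $\chi G$, gives $\mathbb E\Delta(y^\theta)\to0$. So the event $\{\Delta(y^\theta)<\eta\}$ has probability tending to $1$, and in particular $\mathcal S\ne\emptyset$. On this event, $y^\theta$ is within $\delta$ of $\mathcal S$ and stays in $\{|w|<R_0+1\}$, where $\chi=1$. Drive (6) by the rescaled Brownian motion of (1). Pathwise uniqueness then gives $y^\theta=w^\epsilon$ on $[0,T]$ on the same event. Since $\delta^2<\delta$, the theorem follows. □

## 4 Discussion

The proof compares the true and frozen systems over a single period, and only qualitatively. This is why it needs no choice of block length, no uniform speed of mixing, and no estimate on the dependence of $\nu^w$ on $w$. Even the continuity of $\bar G_\mu$ comes out of the duality argument.

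Each structural assumption has a limited role.

- Assumption 2.1(ii) provides the a priori bounds (2) and (8).
- Assumption 2.2(ii) is used only with $\tilde v=0$, for the moment bound. No contraction between trajectories is required, so the Lipschitz constant of $\Sigma$ need not be small compared with $r$.
- Non-degeneracy of the noise is used only to obtain Lemma 3.2(i).
- Assumption 2.3 is used only to place $G$ in $\mathcal X$. Property 3.4 holds without it, for any $\beta\in(0,r/M^2)$.

Because the corrector is not explicit, the proof gives no rate of convergence. None is claimed in [1, Theorem 2.2], and rates under stronger assumptions can be found in [9].

## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 3.1

(i) On $E$, Assumption 2.2(ii) gives $\langle F,v\rangle\le-r|v|^2+A|v|$, where $A=\sup_{w\in K,t}|F(0,w,t)|$. By Itô's formula, the drift of $U(V)$ is $aU$ times

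$$
2\beta\langle F,v\rangle+\beta\operatorname{tr}\Sigma\Sigma^{\mathsf T}+2\beta^2|\Sigma^{\mathsf T}v|^2\le-2\beta(r-\beta M^2)|v|^2+2\beta A|v|+\beta pM^2 .
$$

The right-hand side is less than $-1$ for large $|v|$. So the drift is at most $a(C-U)$, with $C>0$ independent of $\theta$. If $s_n$ is the first time at which $|V|\ge n$, then

$$
\mathbb E_z^\theta\big[e^{a(s\wedge s_n)}U(V_{s\wedge s_n})\big]\le U(v)+Ce^{as}.
$$

This excludes explosion, and Fatou's lemma gives the bound.

(ii) Let $(z_n,\theta_n)\to(z,\theta)$, and drive the corresponding solutions $Z^n$ and $Z$ by the same Brownian motion. Stop both when one of them leaves the ball of radius $N$. On this ball the coefficients are uniformly Lipschitz and converge uniformly. By the Doob and Gronwall inequalities, the supremum over $[0,1]$ of the stopped difference tends to $0$ in $L^2$.

If this supremum is less than $1$ and $\sup_{[0,1]}|Z|<N-1$, then no stopping has occurred. Letting $N\to\infty$ shows that $Z^n\to Z$ in probability in $C([0,1],E)$, which implies the claim. □

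### A.2 Proof of Lemma 3.2

(i) Suppose that $m\neq0$. Since $m=m^+P_w-m^-P_w$, minimality of the Jordan decomposition gives $m^\pm\le m^\pm P_w$. The masses agree, so $m^+$ and $m^-$ are invariant. They are mutually singular, and both are non-zero because $m(\mathbb R^p)=0$. Let $\Gamma$ be a Borel set with $m^+(\Gamma^c)=m^-(\Gamma)=0$. By invariance, there are points $x\ne y$ such that

$$
P_w(x,\Gamma)=1,\qquad P_w(y,\Gamma)=0.\tag{9}
$$

We contradict (9) by steering a solution from $y$ onto a solution from $x$. Write the frozen equation as $dX=b(X,s)\,ds+\sigma(X)\,dB$, and take $X_0=x$. Put $\ell=|x-y|$, and choose $N$ with $\mathbb P[\sup_{[0,1]}|X|\ge N]\le\frac14$. For $\lambda>0$, let $Y_0=y$ and

$$
dY=b(Y,s)\,ds+\sigma(Y)\,dB+\lambda\mathbf 1_{\{s<\zeta\}}\frac{X-Y}{|X-Y|}\,ds,
$$

where

$$
\rho=|X-Y|,\qquad\zeta=1\wedge\inf\{s:\ \rho_s\notin(0,4\ell)\text{ or }|X_s|\ge N\}.
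$$

The coefficients are locally Lipschitz off the diagonal and bounded before $\zeta$, so $Y$ is defined up to and including time $\zeta$. After that time it follows the frozen equation.

Before $\zeta$, both processes lie in the ball of radius $N+4\ell$. By Itô's formula, the martingale part of $\rho$ has a bounded integrand, and the drift of $\rho$ is at most

$$
|b(X,s)-b(Y,s)|+\frac{\|\sigma(X)-\sigma(Y)\|_{\mathrm{HS}}^2}{2\rho}-\lambda\le L\rho-\lambda .
$$

Here $L$ depends only on the Lipschitz constants on that ball. Take $\lambda=4\ell(L+1)$. The drift is then at most $-4\ell$, so

$$
\mathbb E[\rho_\zeta+4\ell\zeta]\le\ell .
$$

By Markov's inequality, $\mathbb P[\rho_\zeta=4\ell\text{ or }\zeta=1]\le\frac14$. In view of the choice of $N$, we have $\rho_\zeta=0$ with probability at least $\frac12$. On that event $X_1=Y_1$, by pathwise uniqueness.

The added drift is bounded, and so is $\sigma^{-1}$. By Girsanov's theorem, $Y_1$ has law $P_w(y,\cdot)$ under a probability measure equivalent to $\mathbb P$. Thus (9) gives $X_1\in\Gamma$ and $Y_1\notin\Gamma$ almost surely, a contradiction.

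(ii) We use the Krylov-Bogolyubov argument. By Lemma 3.1(i), the measures $\nu_n=\frac1n\sum_{k<n}P_w^k(0,\cdot)$ satisfy $\limsup\int U\,d\nu_n\le C$. They are therefore tight, and any limit point $\nu^w$ satisfies $\int U\,d\nu^w\le C$. The limit point is invariant, because $\nu_nP_w-\nu_n\to0$ in total variation and $P_w$ preserves $C_b(\mathbb R^p)$. Uniqueness follows from (i). □

### A.3 Proof of Lemma 3.3

These functions form a linear subspace of $\mathcal X$. By the Hahn-Banach theorem, it suffices to show that a continuous linear form vanishing on them is zero. The map $g\mapsto g/U$ is an isometry from $\mathcal X$ onto the space of continuous functions on $E$ vanishing at infinity. By the Riesz theorem, and since $U\ge1$, the form is integration against a finite signed measure $m$ on $E$.

Disintegrate $m(dv,dw)=m_w(dv)\,\pi(dw)$, where $\pi$ is the $w$-marginal of $|m|$. If $\varphi(z)=c(w)\psi(v)$, then $P\varphi(z)=c(w)P_w\psi(v)$. Hence, for all $c\in C(K)$ and $\psi\in C_c(\mathbb R^p)$,

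$$
\int c(w)\,m_w(\mathbb R^p)\,\pi(dw)=0,\qquad\int c(w)\Big(\int(\psi-P_w\psi)\,dm_w\Big)\pi(dw)=0 .
$$

Let $\psi$ run through a countable, uniformly dense subset of $C_c(\mathbb R^p)$. We obtain $m_w(\mathbb R^p)=0$ and $m_wP_w=m_w$ for $\pi$-almost every $w$. By Lemma 3.2(i), $m=0$. □

### A.4 Proof of Property 3.4

1. *Choice of the corrector.* Suppose first that $g\in C_b(E)$, and fix $\eta>0$. The function $f(z)=\mathbb E_z^{\theta_0}\int_0^1g(Z_s)\,ds$ is bounded and continuous. Lemma 3.3 gives $c\in C(K)$ and $\varphi\in C_b(E)$ with

   $$
   |f-c+P\varphi-\varphi|\le\eta U .
   $$

   Integration against $\nu^w$ cancels $P\varphi-\varphi$ and gives $|\bar g-c|\le C\eta$ on $K$. Since $\eta$ is arbitrary, $\bar g$ is continuous. We also obtain

   $$
   \|f-\bar g+P\varphi-\varphi\|_U\le(1+C)\eta.\tag{10}
   $$

2. *One period.* Define a bounded continuous functional and its mean by

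   $$
   \Phi(Z)=\int_0^1\big(g(Z_s)-\bar g(W_s)\big)\,ds+\varphi(Z_1)-\varphi(Z_0),\qquad e_\theta(z)=\mathbb E_z^\theta\Phi(Z).
   $$

   The function in (10) is $e_{\theta_0}$. By Lemma 3.1(ii), $e_\theta\to e_{\theta_0}$ uniformly on compact sets. Since $|e_\theta|\le\|\Phi\|_\infty$ and $U$ tends to infinity, the convergence also holds in $\mathcal X$. Thus $|e_\theta|\le(2+C)\eta\,U$ for $\theta$ close to $\theta_0$.

3. *Summation.* By the Markov property and the periodicity of (6),

   $$
   N_j=\sum_{k<j}\big(\Phi(Z_{k+\cdot})-e_\theta(Z_k)\big)
   $$

   is a martingale with increments bounded by $2\|\Phi\|_\infty$. Doob's $L^2$ inequality gives $\mathbb E\max_{j\le T/h}|N_j|\le4\|\Phi\|_\infty\sqrt{T/h}$. The terms in $\varphi$ telescope, so

   $$
   \int_0^j\big(g(Z_s)-\bar g(W_s)\big)\,ds=\varphi(Z_0)-\varphi(Z_j)+N_j+\sum_{k<j}e_\theta(Z_k).
   $$

   A final incomplete period contributes at most $2\|g\|_\infty$. Multiplying by $h$ and using Lemma 3.1(i), we find

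   $$
   D_\theta(g)\le2h\big(\|g\|_\infty+\|\varphi\|_\infty\big)+4\|\Phi\|_\infty\sqrt{Th}+(2+C)\,\eta\,T\big(U(v_0)+C\big).
   $$

   Let $\theta\to\theta_0$, and then $\eta\to0$.

4. *Unbounded observables.* Every $g\in\mathcal X$ is a limit in $\mathcal X$ of functions in $C_b(E)$, so $\bar g$ is continuous by (7). By (7) and Lemma 3.1(i), the seminorms $D_\theta$ satisfy $D_\theta(g)\le T(U(v_0)+3C)\|g\|_U$, uniformly in $\theta$. Their convergence to $0$ therefore extends from $C_b(E)$ to $\mathcal X$. □

## Appendix B: Construction for Example 2.1

All suprema below are over $t\in[0,1]$. The pair $(v^\epsilon,x^\epsilon)$ does not depend on $\omega$. As $\epsilon\to0$, we have $\sup|x^\epsilon|\to0$ in probability, by Theorem 2.1 applied to this pair. We also have $\sup|v^\epsilon|\to\infty$ in probability, because $v^\epsilon$ is an Ornstein-Uhlenbeck process run for a time $1/\epsilon$. Finally,

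$$
\xi^\epsilon_t=e^{-t+i\Theta^\epsilon_t},\qquad\Theta^\epsilon_t=\int_0^t\omega(v_s^\epsilon,x_s^\epsilon)\,ds .
$$

We take $\omega=\sum_{n\ge1}c_n\omega_n$, where $c_n>0$, $k_1=1$, $k_{n+1}\ge k_n+1$, and

$$
\omega_n(v,x)=\operatorname{sgn}(v)\,\min\{1,(|v|-k_n)^+\}\;|x|\,\big(\tfrac1n-|x|\big)^+ .
$$

Each $\omega_n$ is Lipschitz, odd in $v$, and bounded by $1$. Only finitely many terms are non-zero when $v$ is bounded, and also when $x$ is fixed. So $\omega$ has the properties required in Example 2.1.

Given $k_n$ and $c_1,\dots,c_{n-1}$, we make three choices.

1. Choose $\epsilon=\epsilon(n)<1/n$ such that, with probability greater than $\frac34$, both $\sup|x^\epsilon|<1/n$ and $\sup|v^\epsilon|>k_n$. Since $\dot x^\epsilon=v^\epsilon-x^\epsilon$, the function $x^\epsilon$ cannot vanish throughout an interval on which $|v^\epsilon|>k_n$. On this event, therefore, the continuous function $t\mapsto\omega_n(v^\epsilon_t,x_t^\epsilon)$ is not identically zero.

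2. Choose $c_n$ so large that, with probability greater than $\frac34$,

   $$
   c_n\sup\Big|\int_0^t\omega_n(v_s^\epsilon,x_s^\epsilon)\,ds\Big|>\pi+\sum_{j<n}c_j .
   $$

3. Choose $k_{n+1}\ge k_n+1$ such that $\sup|v^\epsilon|\le k_{n+1}$ with probability greater than $\frac34$. On this event, every $\omega_j$ with $j>n$ vanishes along the trajectory.

With probability greater than $\frac12$, the last two events both occur, and then $\sup|\Theta^{\epsilon(n)}|>\pi$. At a time $t\le1$ when $|\Theta_t^{\epsilon(n)}|=\pi$, we have $|\xi_t^{\epsilon(n)}-e^{-t}|=2e^{-t}$. Hence, for every $n$,

$$
\mathbb P\Big[\sup\big|w^{\epsilon(n)}_t-e^{-t}w_0\big|\ge2/e\Big]>\tfrac12 .\qquad\square
$$

## References

1. Galtier M, Wainrib G: **Multiscale analysis of slow-fast neuronal learning models with noise**. *J Math Neurosci* 2012, **2**:13.
2. Wainrib G: **Double averaging principle for periodically forced slow-fast stochastic systems**. *Electron Commun Probab* 2013, **18**(51):1-12.
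3. Lorenzi L, Lunardi A, Zamboni A: **Asymptotic behavior in time periodic parabolic problems with unbounded coefficients**. *J Differ Equ* 2010, **249**(12):3377-3418.
4. Khasminskii R: **On the principle of averaging the Itô's stochastic differential equations**. *Kybernetika* 1968, **4**:260-279.
5. Liu W, Röckner M, Sun X, Xie Y: **Averaging principle for slow-fast stochastic differential equations with time dependent locally Lipschitz coefficients**. arXiv:1809.01424; 2018.
6. Sun X, Wang J, Xie Y: **Averaging principles for time-inhomogeneous multi-scale SDEs with partially dissipative coefficients**. arXiv:2506.18558; 2025.
7. Pardoux E, Veretennikov A: **On Poisson equation and diffusion approximation 2**. *Ann Probab* 2003, **31**:1166-1192.
8. Kassing S, Miwa A: **Strong averaging principle and long-time dynamics for fast-slow SDEs with increasing time-scale separation and degenerate noise**. arXiv:2608.23462; 2026.
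9. Sun X, Wang J, Xie Y: **Averaging principles for time-inhomogeneous multi-scale SDEs via nonautonomous Poisson equations**. arXiv:2412.09850; 2024.
10. Kushner H, Shwartz A: **An invariant measure approach to the convergence of stochastic approximations with state dependent noise**. *SIAM J Control Optim* 1984, **22**:13-27.
11. Kurtz T: **Averaging for martingale problems and stochastic approximation**. In *Applied Stochastic Analysis*. Berlin: Springer; 1992:186-209.
12. Kurtz T: **A limit theorem for perturbed operator semigroups with applications to random evolutions**. *J Funct Anal* 1973, **12**:55-67.
13. Benveniste A, Métivier M, Priouret P: *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer; 1990.
14. Krengel U: *Ergodic Theorems*. Berlin: de Gruyter; 1985.
15. Uda K: **Averaging principle for stochastic differential equations in the random periodic regime**. arXiv:1812.03277; 2018.
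16. Arnaudon M, Thalmaier A, Wang FY: **Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below**. *Bull Sci Math* 2006, **130**:223-233.
17. Wang FY: **Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds**. *Ann Probab* 2011, **39**:1449-1467.
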